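\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{Rq}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lmax}{\lambda_{\max}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Covariance of strongly regular random matrices]
{A short proof of the covariance estimate for strongly regular random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Youssef's theorem that the average
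of $O(n)$ independent $n\times n$ positive semidefinite random matrices, with
mean identity and satisfying the matrix strong regularity assumption, is close
to the identity in expected operator norm. The barrier iteration is replaced
by one trace identity and a leave-one-out comparison, which serve for both
ends of the spectrum. If the tail exponent in the assumption is $1+\eta$, the
proof reaches accuracy $\varepsilon$ with $O(n\varepsilon^{-2-1/\eta})$
samples in place of $O(n\varepsilon^{-2-2/\eta})$. For $\eta\neq1$, another
choice of parameters gives the optimal power of $\varepsilon$.
\end{abstract}

\maketitle

\section{Introduction}

How many independent samples of a random vector in $\mathbb{R}^n$ determine
its covariance matrix to a given accuracy in operator norm? For an isotropic
vector of length $O(\sqrt n)$, Rudelson \cite{Rud} showed that $O(n\log n)$
samples are enough, and the logarithm is needed in general. Adamczak, Litvak,
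Pajor and Tomczak-Jaegermann \cite{ALPT} removed it for log-concave vectors.
Srivastava and Vershynin \cite{SV} removed it under a polynomial tail bound on
all projections of the vector, by running the barrier argument of Batson,
Spielman and Srivastava \cite{BSS} with random steps.

Youssef \cite{You} extended the last result to sums of positive semidefinite
random matrices of arbitrary rank, under the following assumption. Throughout,
$\|\cdot\|$ is the operator norm.

\begin{defi}[Property $(MSR)$]
An $n\times n$ positive semidefinite random matrix $B$ with $\E B=I_n$
satisfies $(MSR)$ with parameters $c,\eta>0$ if, for every orthogonal
projection $P$ of $\mathbb{R}^n$,
\[
\Prob\big(\|PBP\|\ge t\big)\le \frac{c}{t^{1+\eta}}
\qquad\text{for all } t>0 \text{ with } t\ge c\cdot\rank(P).
\]
\end{defi}

The letters $c$ and $\eta$ are reserved for these parameters. Our purpose is
to give a short proof of the main theorem of \cite{You}, in a slightly
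stronger form.

\begin{theo}\label{main}
Let $B_1,\dots,B_N$ be independent $n\times n$ positive semidefinite random
matrices with $\E B_i=I_n$, each satisfying $(MSR)$ with parameters
$c,\eta>0$. Put $C_0=243\max\{1,\,c,\,(27c/\eta^2)^{1/\eta}\}$. If
$\varepsilon\in(0,1)$ and
\[
N\ge C_0\,\frac{n}{\varepsilon^{2+\frac1\eta}},
\qquad\text{then}\qquad
\E\Big\|\frac1N\sum_{i=1}^N B_i-I_n\Big\|\le\varepsilon .
\]
\end{theo}

Theorem~1.3 of \cite{You} has the same conclusion for
$N=C_1n/\varepsilon^{2+2/\eta}$, with an explicit $C_1=C_1(c,\eta)$. Since
$C_0\le C_1$ (Remark~\ref{constants}), it is contained in Theorem~\ref{main}.
Matrices of rank one give the covariance estimate of \cite{SV}.

The proofs in \cite{SV,You} add the summands one at a time and follow two
barriers, one on each side of the spectrum. At each step they extract an
admissible random shift from the Sherman--Morrison--Woodbury formula. The lower
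shift is estimated by truncation. The upper shift is cut into three pieces, one
of which requires a dyadic decomposition of the spectrum. A scalar law of large
numbers then converts the eigenvalue bounds into a bound on the norm. The same
iteration underlies the sharper results for random vectors of Yaskov
\cite{Yas}, Chafa\"{\i} and Tikhomirov \cite{CT}, and Webb and Lynch-Davies
\cite{WL}. Other methods apply under other hypotheses. Tikhomirov \cite{Tik}
treats heavy-tailed vectors by chaining, and Zhivotovskiy \cite{Zhi} treats
matrices with subexponential quadratic forms by a variational principle.

Here no shift has to be found. Given the sum $S=\sum_iX_i$ of $d\times d$
matrices, choose $u>\lmax(S)$ so that $R=(uI-S)^{-1}$ has a prescribed trace
$\phi$. Taking the trace of $(uI-S)R=I$ gives the exact formula
\[
u=\frac d\phi+\frac1\phi\sum_{i=1}^N\Tr(X_iR).
\]
If $R$ were independent of $X_i$ and $\E X_i=I$, we would get $\E u=d/\phi+N$.
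So we only need to know how $\Tr(X_iR)$ changes when $X_i$ is removed from $S$.
This follows from the fact that inversion reverses the order of positive
definite matrices, and the same argument applies to $-S$. Property $(MSR)$
enters once, through a convexity argument.

The number $u$ is the soft spectral edge of \cite{SV}, built on the potential
of \cite{BSS}. Expanding $\Tr((uI-S)R)$ and removing one summand is a standard
step in resolvent proofs of the Marchenko--Pastur law, where the spectral
parameter is fixed and complex; see \cite{BS}. We carry out this step at the
soft edge, which is random and real. This was suggested by the description of
barriers through regularized optimization in \cite{ALO}, and by leave-one-out
stability arguments such as those of \cite{BE}. No result from these works is
used in the proofs.

Section~2 contains the consequence of $(MSR)$ that we need. In Section~3 we
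deduce Theorem~\ref{main} from a deterministic inequality
(Theorem~\ref{edge}), which is proved in Section~4. Section~5 is a complement:
for $\eta\ne1$, it obtains the optimal power of $\varepsilon$ from the same
inequality.

\section{Property $(MSR)$ and domination by a fixed matrix}

We write $x_+=\max(x,0)$, and $X\preceq Y$ when $Y-X$ is positive
semidefinite. Thus $\lmax(B-M)_+$ is the least $z\ge0$ such that
$B\preceq M+zI$. The next statement takes the place of the dyadic argument of
\cite[Lemma~3.5]{SV} and \cite[Section~7]{You}.

\begin{prop}\label{domination}
Let $B$ satisfy $(MSR)$ and let $K\ge3c$. For every deterministic positive
definite matrix $M$ with $\Tr M^{-1}\le1/K$,
\[
\E\,\lmax(B-M)_+\le\frac{3c}{\eta^2}\Big(\frac3K\Big)^{\eta}.
\]
\end{prop}

\begin{proof}
We claim that for all $s>0$ and all deterministic $0\preceq T\preceq I$,
\begin{equation}\label{convex}
\E\big(\|B^{1/2}TB^{1/2}\|-c\Tr T-s\big)_+\le\frac{c}{\eta s^{\eta}}.
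\end{equation}
If $T$ is an orthogonal projection, then $\|B^{1/2}TB^{1/2}\|=\|TBT\|$, and by
$(MSR)$ the left side is at most $\int_s^\infty ct^{-1-\eta}\,dt$, as required.
The general case follows because the left side is convex in $T$, and $T$ is a
convex combination of orthogonal projections (diagonalize $T$ and use the
vertices of $[0,1]^n$).

Given $t\ge0$, take $s=(K+t)/3$ and $T=3s(M+tI)^{-1}$. The hypothesis on $M$
gives $M\succeq KI$, hence $T\preceq I$. It also gives
$c\Tr T\le 3cs/K\le s$. The event $\lmax(B-M)>t$ is the failure of
$B\preceq M+tI$, that is, the event $\|B^{1/2}TB^{1/2}\|>3s$. On it, the random
variable in \eqref{convex} exceeds $s$. By Markov's inequality,
\[
\Prob\big(\lmax(B-M)>t\big)\le\frac c\eta\Big(\frac{3}{K+t}\Big)^{1+\eta}.
\]
Integrate over $t\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{main}}

For symmetric matrices put $\langle X,Y\rangle=\Tr(XY)$. Fix $\phi>0$. If $A$
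is symmetric, the function $u\mapsto\Tr(uI-A)^{-1}$ decreases continuously from
$+\infty$ to $0$ on $(\lmax(A),+\infty)$. Let $u(A)$ be the point where it
equals $\phi$, and set
\[
D(A)=u(A)I-A,\qquad\text{so that}\qquad D(A)\succ0,\quad \Tr D(A)^{-1}=\phi .
\]

The following deterministic inequality bounds the largest eigenvalue of a sum
when $\sigma=1$, and the smallest when $\sigma=-1$.

\begin{theo}\label{edge}
Let $X_1,\dots,X_N$ be $d\times d$ positive semidefinite matrices with sum $S$,
and let $\sigma\in\{-1,1\}$. Put
\[
D_i=D\big(\sigma(S-X_i)\big),\qquad q_i=\frac1\phi\langle X_i,D_i^{-1}\rangle .
\]
If $\theta_i\in(0,1)$ and $z_i\ge0$ satisfy $X_i\preceq\theta_iD_i+z_iI$ for
every $i$, then
\[
\lmax(\sigma S)\le\frac d\phi+\sum_{i=1}^N\frac{\sigma q_i+z_i}{1-\sigma\theta_i}.
\]
\end{theo}

We postpone its proof to Section~4.

\begin{proof}[Proof of Theorem~\ref{main}]
Append a diagonal entry $1$ to each matrix: let $X_i=B_i\oplus1$, of size
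$d=n+1$, and $S=\sum_iX_i$. Then $\E X_i=I$. Since $N$ is an eigenvalue of $S$,
\begin{equation}\label{spread}
\Big\|\sum_{i=1}^NB_i-NI_n\Big\|\le\lmax(S)-\lambda_{\min}(S)=\lmax(S)+\lmax(-S).
\end{equation}
Choose
\[
\theta=\frac\varepsilon9,\qquad
K=3\max\Big\{1,\;c,\;\Big(\frac{3c}{\eta^2\theta}\Big)^{1/\eta}\Big\},\qquad
\phi=\frac\theta K .
\]
The hypothesis on $N$ implies $N\ge nK/\theta^2$.

Fix $\sigma$ and apply Theorem~\ref{edge} with $\theta_i=\theta$ and
$z_i=\lmax(X_i-\theta D_i)_+$. The matrix $D_i$ is independent of $X_i$ and
$\Tr D_i^{-1}=\phi$, so $\E q_i=1$. Moreover $\theta D_i$ has the block form
$M\oplus m$, with $\Tr M^{-1}+1/m=1/K$. In particular $m\ge1$, so
$z_i=\lmax(B_i-M)_+$. Proposition~\ref{domination}, applied conditionally on
$D_i$, gives $\E z_i\le\theta$. Hence
\[
\E\,\lmax(\sigma S)\le\frac{(n+1)K}{\theta}+N\,\frac{\sigma+\theta}{1-\sigma\theta}.
\]
Adding the bounds for the two signs and using \eqref{spread}, we obtain
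\[
\E\Big\|\frac1N\sum_{i=1}^NB_i-I_n\Big\|
\le\frac{2(n+1)K}{N\theta}+\frac{4\theta}{1-\theta^2}
\le4\theta+5\theta=\varepsilon .\qedhere
\]
\end{proof}

\begin{Rq}\label{constants}
The constant $C_1$ of \cite{You} is the maximum of three terms, among them
\[
a=64(4c)^{\frac1\eta}\Big(32+\frac{32}\eta\Big)^{1+\frac3\eta}
\quad\text{and}\quad
b=256(2c)^{\frac32+\frac2\eta}\Big(16+\frac{16}\eta\Big)^{\frac4\eta}.
\]
We have $a\ge2048\max\{27c/\eta^2,\,2c/\eta\}^{1/\eta}$. If $c\ge1/2$, then
$b\ge512c\ge243\max\{1,c\}$. If $c<1/2$, then $(MSR)$ in rank one gives
$1=\E\langle B_1e_1,e_1\rangle\le\frac12+c2^\eta/\eta$. Hence
$(2c/\eta)^{1/\eta}\ge1/2$ and $a\ge1024$. In both cases $C_0\le C_1$.
\end{Rq}

\section{Proof of Theorem~\ref{edge}}

\subsection{Comparing two inverses}

We use two standard facts: $0\prec E\preceq F$ implies $F^{-1}\preceq E^{-1}$,
and $X\preceq Y$ implies $\langle X,Z\rangle\le\langle Y,Z\rangle$ for every
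$Z\succeq0$.

\begin{lem}\label{compare}
Let $E,F\succ0$, $X\succeq0$, $\alpha>0$ and $z\ge0$. If $E\preceq F+X$ and
$X\preceq\alpha F+zI$, then
\[
\langle X,F^{-1}\rangle\le(1+\alpha)\langle X,E^{-1}\rangle+z\Tr F^{-1}.
\]
\end{lem}

\begin{proof}
Put $G=\alpha F+zI$. It commutes with $F$, so
\[
F^{-1}=\alpha G^{-1}+zF^{-1}G^{-1}\qquad\text{and}\qquad F^{-1}G^{-1}\succ0 .
\]
Take the inner product of this identity with $X$. For the first term,
$\alpha E\preceq\alpha F+\alpha X\preceq(1+\alpha)G$ gives
$\alpha G^{-1}\preceq(1+\alpha)E^{-1}$. For the second, $X\preceq G$ gives
$\langle X,F^{-1}G^{-1}\rangle\le\Tr F^{-1}$.
\end{proof}

\subsection{Removing one summand}

Put $D=D(\sigma S)$ and $p_i=\langle X_i,D^{-1}\rangle/\phi$. Since
$d=\langle D,D^{-1}\rangle=\phi\,u(\sigma S)-\sigma\langle S,D^{-1}\rangle$, we
have
\[
\lmax(\sigma S)<u(\sigma S)=\frac d\phi+\sum_{i=1}^N\sigma p_i .
\]
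It is therefore enough to prove, for each $i$, that
\begin{equation}\label{goal}
\sigma p_i\le\frac{\sigma q_i+z_i}{1-\sigma\theta_i}.
\end{equation}
Let $A$ be symmetric and $X\succeq0$. The matrix $u(A+X)I-A$ dominates
$D(A+X)$, so it is positive definite and its inverse has trace at most $\phi$.
Thus $u(A)\le u(A+X)$, which can be written as
\begin{equation}\label{monotone}
D(A)\preceq D(A+X)+X .
\end{equation}

If $\sigma=-1$, then \eqref{monotone} with $A=-S$ and $X=X_i$ reads
$D\preceq D_i+X_i$. Lemma~\ref{compare} with $E=D$ and $F=D_i$ gives
$q_i\le(1+\theta_i)p_i+z_i$, which is \eqref{goal}.

If $\sigma=1$, then \eqref{monotone} with $A=S-X_i$ and $X=X_i$ reads
$D_i\preceq D+X_i$. Consequently $X_i\preceq\theta_i(D+X_i)+z_iI$, that is,
\[
X_i\preceq\frac{\theta_i}{1-\theta_i}\,D+\frac{z_i}{1-\theta_i}\,I .
\]
Lemma~\ref{compare} with $E=D_i$ and $F=D$ gives
$p_i\le(q_i+z_i)/(1-\theta_i)$, which is \eqref{goal}. This proves
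Theorem~\ref{edge}, and completes the proof of Theorem~\ref{main}.\qed

\section{The dependence on $\varepsilon$}

Theorem~\ref{edge} is deterministic, so $\theta_i$ may depend on $X_i$. This
freedom improves the exponent. Below, $C$ depends only on $c$ and $\eta$, and
its value may vary between occurrences.

\begin{theo}\label{sharp}
Let $B_1,\dots,B_N$ be as in Theorem~\ref{main}, with $\eta\ne1$, and put
$\gamma=\min(\eta,1)$. If $\varepsilon\in(0,1)$ and
$N\ge Cn/\varepsilon^{1+1/\gamma}$, then
\[
\E\Big\|\frac1N\sum_{i=1}^NB_i-I_n\Big\|\le\varepsilon .
\]
\end{theo}

\begin{proof}
Keep $X_i=B_i\oplus1$. Let $K\ge3\max(1,c)$ and $\phi=1/(2K)$. For each sign
$\sigma$, take
\[
\theta_i=\min\big(\phi q_i,\tfrac12\big)>0,\qquad
z_i=\lmax\big(X_i-\tfrac12D_i\big)_+ .
\]
We have $X_i\preceq\phi q_iD_i$, because $D_i^{-1/2}X_iD_i^{-1/2}$ has trace
$\phi q_i$. So $X_i\preceq\theta_iD_i+z_iI$, whichever term attains the
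minimum. As in Section~3, $\E q_i=1$ and $\E z_i\le CK^{-\eta}$. Furthermore,
\[
\frac{\sigma q_i+z_i}{1-\sigma\theta_i}
=\sigma q_i+\frac{\theta_iq_i+z_i}{1-\sigma\theta_i}
\le\sigma q_i+2\theta_iq_i+2z_i ,
\]
and
\[
2\theta_iq_i=\min\Big(\frac{q_i^2}K,\,q_i\Big)\le\frac2K\int_0^K(q_i-s)_+\,ds .
\]
Conditionally on $D_i$, the variable $q_i$ is a fixed convex combination of $1$
and of forms $\langle B_iv,v\rangle$ with $v$ a unit vector. By convexity and
$(MSR)$ in rank one, $\E(q_i-s)_+\le cs^{-\eta}/\eta$ for $s\ge\max(1,c)$. For
the remaining $s\ge0$, this expectation is at most $1$. Since $\eta\ne1$,
integration gives $\E\,\theta_iq_i\le CK^{-\gamma}$. Theorem~\ref{edge} and
\eqref{spread} now yield
\[
\E\Big\|\frac1N\sum_{i=1}^NB_i-I_n\Big\|\le\frac{8Kn}{N}+CK^{-\gamma}.
\]
Take for $K$ a sufficiently large multiple of $\varepsilon^{-1/\gamma}$.
\end{proof}

\begin{Rq}
The exponent $1+1/\gamma$ cannot be lowered, even for $n=1$. Let the $B_i$ be
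independent Pareto variables with tail index $1+\eta$ and mean $1$. They
satisfy $(MSR)$ with $c=1$. For $\eta\neq1$, the classical limit theorem
\cite[Chapter~XVII]{Fel} says that
$N^{\gamma/(1+\gamma)}\big(\frac1N\sum_iB_i-1\big)$ converges in law to a
nondegenerate stable distribution, which is Gaussian if $\eta>1$. By Fatou's
lemma, the expected error is at least a positive constant times
$N^{-\gamma/(1+\gamma)}$ for large $N$.
\end{Rq}

\end{document}
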